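# The Sample Complexity of Noisy Purity Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cotler, Gong and Kannan proved that local depolarizing noise makes purity testing exponentially hard for two-copy experiments. We determine the cost of this task, up to constant factors, at every constant noise rate $\lambda\in(0,1)$. Put $\alpha=2/\sqrt{1+(1-\lambda)^4}$ and $\beta=2/\sqrt{1+3(1-\lambda)^4}$. On $n$ qubits, adaptive single-copy protocols need $\Theta(\alpha^n)$ copies, and protocols with unlimited quantum memory need $\Theta(\beta^n)$. Adaptive protocols that measure $k\ge2$ copies at a time need $\Theta(\min\{\alpha^n,\beta^{2n}/k\})$, for all $k$ up to a small exponential in $n$. There is therefore a critical noise rate, about $16.9\%$, above which joint measurements on any subexponential number of copies gain only a constant factor over computational-basis measurements. Purity testing also separates $\mathsf{NBQP}$ from $\mathsf{BQP}$ with a constant number of ideal queries.

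## 1 Introduction

Purity testing asks whether an unknown $n$-qubit state is maximally mixed or is a fixed Haar-random pure state. A few $\mathsf{SWAP}$ tests settle the question, whereas single-copy experiments need $\Theta(2^{n/2})$ samples [ACQ22, CCHL21].

Cotler, Gong and Kannan [CGK26] asked what remains of such advantages when a fault-tolerant computer receives its data through a noisy interface, a model they call $\mathsf{NBQP}$. For purity testing under depolarizing noise of rate $\lambda$ per qubit, they proved that adaptive two-copy protocols need

$$
\Omega\left(\min\left\{2^{n/2},\ \left(\frac{4}{1+3(1-\lambda)^4}\right)^n\right\}\right) \tag{1}
$$

copies. This leaves three issues open. The bound stops growing at $2^{n/2}$, however strong the noise. It has no matching single-copy rate, so it does not tell us whether a second copy still helps. It also does not cover a general $\mathsf{NBQP}$ machine, which may store every copy it receives.

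We settle all three. The main difficulty is to pass $2^{n/2}$ against adaptive protocols. Beyond that point, correlations between different rounds carry the signal, and a learner can choose later measurements to amplify them. We control this by following the learner's posterior over the unknown state, using a Poincaré inequality from complex analysis.

## 2 Main Results

Let $N_k$ be the number of noisy copies needed by an adaptive protocol that measures $k$ copies per round and keeps only classical information between rounds. Let $N_\infty$ be the number needed without restrictions. Throughout,

$$
\eta=1-\lambda,\qquad \alpha=\frac{2}{\sqrt{1+\eta^4}},\qquad \beta=\frac{2}{\sqrt{1+3\eta^4}} .
$$

### 2.1 Optimal rates for noisy purity testing

**Theorem 1 (Complexity of noisy purity testing).** *Fix $\lambda\in(0,1)$. There is $\gamma=\gamma(\lambda)>0$ such that, for all sufficiently large $n$ and all $2\le k\le e^{\gamma n}$,*

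$$
N_1=\Theta(\alpha^n),\qquad N_k=\Theta\left(\min\left\{\alpha^n,\frac{\beta^{2n}}{k}\right\}\right),\qquad N_\infty=\Theta(\beta^n).
$$

*The implied constants are absolute, and nonadaptive protocols attain the upper bounds.*

In this notation, (1) reads $N_2=\Omega(\min\{2^{n/2},\beta^{2n}\})$. Theorem 1 shows that (1) is tight exactly when $\beta^2\le\sqrt2$, that is, for $\lambda$ up to about $0.116$. At every larger noise rate it improves (1) by an exponential factor.

The upper bounds use a $\mathsf{SWAP}$ statistic in which each Pauli term is weighted by how well it survives the noise. The lower bound on $N_\infty$ is a truncated second-moment calculation.

For finite $k$, the information gained in a round is governed by the posterior mean and covariance. We lift the posterior to $\mathbb C^{2^n}$ and show that it is extremely close to a measure with a strongly plurisubharmonic potential. This bounds the covariance. Two integrations by parts then express the mean through a martingale and a small remainder. Finally, a monogamy inequality shows that $k$ copies contribute only $O(k)$ times as much to this martingale as one copy does.

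### 2.2 A noise threshold for multi-copy advantage

Solving $\beta^2=\alpha$ gives the following consequence of Theorem 1.

**Corollary 2 (Critical noise rate).** *Let $\lambda_c=1-\big((2\sqrt7-1)/9\big)^{1/4}\approx0.169$. If $0<\lambda<\lambda_c$, then $N_1/N_2=e^{\Omega(n)}$. If $\lambda_c<\lambda<1$, then $N_k=\Theta(N_1)$ for every $k=e^{o(n)}$. For every $\lambda\in(0,1)$, $N_1/N_\infty=e^{\Omega(n)}$.*

Above $\lambda_c$, joint measurements still help, but only when they involve exponentially many copies.

### 2.3 Separating NBQP and BQP with constantly many queries

The separation of $\mathsf{NBQP}$ from $\mathsf{BQP}$ in [CGK26] uses a classical oracle designed to be fragile. It gives $O(n)$ ideal queries against $e^{\Omega(\lambda n)}$ noisy ones. That framework also admits state-preparation oracles, whose output passes through a noise layer before it is processed. For these we obtain a larger gap from a generic oracle.

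**Corollary 3.** *Purity testing takes $O(1)$ ideal queries. It takes $\Omega(\beta^n)$ queries for every $\lambda$-noisy algorithm, whatever its memory and depth, and this is tight when only the oracle output is noisy. If an independent instance is drawn for each $n$, the resulting oracle $O$ almost surely satisfies $\mathsf{NBQP}_\lambda^O\subsetneq\mathsf{BQP}^O$ for every rational $\lambda\in(0,1)$.*

## 3 Outlook

Theorem 1 does not determine $N_k$ for $e^{\gamma n}<k<\beta^n$. It also assumes a fixed noise rate, and it gives no tradeoff for a bounded quantum memory that persists between rounds. It would be interesting to know whether the posterior method reaches these settings, and whether other local noise channels have a similar threshold.

# Appendices

**Roadmap for Appendices.** Appendix A discusses earlier work. Appendices B and C give definitions and tools. Appendix D proves the bound on $N_\infty$, Corollary 3, and all upper bounds. Appendix E proves the adaptive lower bound, completing Theorem 1. Appendix F proves the lemmas of Appendix C.

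## A Related Work

**Learning from noisy experiments.** The closest result is (1), from [CGK26]. Kannan, Putterman and Cotler [KPC26] show that fault tolerance reduces a noisy state oracle to a single layer of input noise, which is the model used here. Bhalerao, Nuradha and Leditzky [BNL26] extend the $\Omega(2^{n/2})$ bound to learners with quantum memory when the noise is entanglement breaking. For our channel this requires $\lambda\ge2/3$, where $\beta>1.96$. Li, Ye and Deng [LYD26] construct other tasks whose constant-copy protocols survive noise.

**Purity and mixedness testing.** Noiseless purity testing is studied in [ACQ22, CCHL21, CGY24, AB26]. Worst-case mixedness testing and purity estimation with restricted measurements are studied in [CHLL22, WC26, LW26]. Lee and Wadhwa [LW26] also follow a posterior to handle adaptivity, after reducing to a model in which it is exactly Gaussian. Our test is a reweighted version of the all-pairs $\mathsf{SWAP}$ statistic of [BOW19]. The second-moment method is standard [IS03].

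**Analytic tools.** Lemma C.5 is a variant of Hörmander's estimate [Hör65]. The use of rotation invariance to turn that estimate into a variance bound comes from work on the complex Prékopa theorem [Ber98, CE05]. Improving the constant by applying the inequality to derivatives is an idea from [CFM04]. Our integration by parts is in the spirit of the van Trees inequality [GL95].

## B Definitions

Let $d=2^n$. A *register* is a copy of $\mathbb C^d$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms.

The single-qubit noise is $\mathcal D_\lambda(A)=\eta A+\lambda\operatorname{tr}(A)I/2$. Put $\mathcal D=\mathcal D_\lambda^{\otimes n}$ and $\mathcal D^2=\mathcal D\circ\mathcal D$. The channel $\mathcal D$ is unital and self-adjoint, and $\mathcal D(P)=\eta^{|P|}P$ for a Pauli string $P$ of weight $|P|$.

**Definition B.1 (Noisy purity testing).** With probability $1/2$, every copy is $I/d$. Otherwise a Haar-random unit vector $\psi$ is drawn once, and every copy is $\rho_\psi=\mathcal D(\psi\psi^\dagger)$. The learner must identify the case with probability at least $2/3$.

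**Definition B.2 ($k$-copy protocol).** In each round the learner applies an arbitrary POVM, chosen from the earlier outcomes, to $k$ fresh copies. It then discards them. Its cost is the total number $T$ of copies.

For lower bounds we may fix the learner's random seed.

## C Preliminaries

### C.1 Moments and concentration

Write $\zeta=\sqrt d\,\psi$ and $\langle P\rangle=\psi^\dagger P\psi$. Let $\mathsf S_m$ be the sum of the $m!$ permutation operators on $m$ registers. For a Gaussian vector $z\in\mathbb C^d$ with density proportional to $e^{-|z|^2}$,

$$
\mathbb E(zz^\dagger)^{\otimes m}=\mathsf S_m,\qquad \mathbb E(\psi\psi^\dagger)^{\otimes m}=\frac{\mathsf S_m}{d(d+1)\cdots(d+m-1)}. \tag{2}
$$

**Fact C.1 ([CGY24, Lemma 16]; a form of Bombieri's inequality [BBEM90]).** *If $A,B\succeq0$ act on $l$ and $m$ registers, then $\operatorname{tr}[(A\otimes B)\mathsf S_{l+m}]\ge\operatorname{tr}(A\mathsf S_l)\operatorname{tr}(B\mathsf S_m)$.*

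**Fact C.2 (Matrix Freedman inequality [Tro11]).** *Let $X_s$ be Hermitian $d\times d$ martingale differences with $\|X_s\|\le R$ and $\|\sum_s\mathbb E[X_s^2\mid\text{past}]\|\le\sigma^2$. Then*

$$
\Pr\Big[\max_t\Big\|\sum_{s\le t}X_s\Big\|\ge u\Big]\le2d\exp\Big(-\frac{u^2/2}{\sigma^2+Ru/3}\Big).
$$

### C.2 The noise channel

Set

$$
b=\Big(\frac{1+\eta}2\Big)^n,\qquad c=\Big(\frac{1+\eta^2}2\Big)^n,\qquad v=\Big(\frac{1+\eta^4}2\Big)^n=d\,\alpha^{-2n}.
$$

Note that $1/d\le c\le b$ and $b^2\le c$.

**Lemma C.3 (Noise estimates).**

1. *If $A\succeq0$, then $\|\mathcal DA\|\le b\operatorname{tr}A$ and $\|\mathcal DA\|_F^2\le c(\operatorname{tr}A)^2$.*
2. *Let $\pi$ cyclically permute $j\ge2$ registers. Applying $\mathcal D$ to $j-1$ of them gives an operator of norm at most $b^{j-1}$. Applying it to all $j$ gives norm at most $b^{j-2}c$.*
3. *$\|(\mathrm{id}\otimes\mathcal D^{\otimes(m-1)})(\mathsf S_m)-I\|\le e^{m^2b}-1$. The same bound holds for $\mathcal D^{\otimes m}(\mathsf S_m)$.*
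4. *$bc\,(b+\alpha^n/d)\le 2v\,e^{-\Omega_\lambda(n)}$.*

**Lemma C.4 (Monogamy).** *There is $\theta=\theta(\lambda)<1$ with the following property. Let $\Phi_a$ be states on $k$ registers and $w_a$ probabilities with $\sum_aw_a\Phi_a=I/d^k$. Let $\Gamma_a$ be the sum of the $k$ one-register marginals of $\Phi_a$. Then*

$$
\sum_aw_a\|\mathcal D^2\Gamma_a\|_F^2\le kv\,(1+k^2\theta^n).
$$

### C.3 A complex Poincaré inequality

Write $\partial_j,\bar\partial_j$ for the Wirtinger derivatives on $\mathbb C^d$, and $\bar\partial f=(\bar\partial_jf)_j$. A real $C^2$ function is *plurisubharmonic* (psh) if its complex Hessian $(\bar\partial_i\partial_jf)$ is positive semidefinite. For continuous functions this is meant in the sense of distributions. Maxima of psh functions are psh.

Say that $f$ has *charge* $m$ if $f(e^{it}z)=e^{-imt}f(z)$ for all real $t$.

**Lemma C.5.** *Let $h$ be continuous, psh and of charge $0$ on $\mathbb C^d$, with $\Omega=\{h<1\}$ bounded and nonempty. Let $\phi$ be bounded, continuous, psh and of charge $0$ on $\Omega$. For $\kappa>0$, let $\nu\propto\mathbf 1_\Omega e^{-\kappa|z|^2-\phi}dz$ be a probability measure. Then every locally Lipschitz $f$ on $\mathbb C^d$ of charge $m$ satisfies*

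$$
\operatorname{Var}_\nu f\le\frac1\kappa\,\mathbb E_\nu|\bar\partial f|^2\quad(m=0),\qquad \mathbb E_\nu|f|^2\le\frac1{m\kappa}\,\mathbb E_\nu|\bar\partial f|^2\quad(m\ge1).
$$

*Moreover, $\mathbb E_\nu(zz^\dagger)^{\otimes m}\preceq\kappa^{-m}\mathsf S_m$ for every $m$.*

## D Collective Measurements and Optimal Tests

Let $\omega_T=\mathbb E\rho_\psi^{\otimes T}$.

### D.1 Lower bound with unlimited quantum memory

**Theorem D.1.** *For all $n$ and $T$, $\|\omega_T-I/d^T\|_1\le5T\beta^{-n}$. Hence $N_\infty=\Omega(\beta^n)$.*

*Proof.* Put $x=T\beta^{-n}$. We may assume $x\le2/5$. The operator $B=\mathcal D^2(\psi\psi^\dagger)-I/d$ is traceless, and

$$
\mathbb E\|B\|_F^2=\frac1{d(d+1)}\sum_{P\ne I}\eta^{4|P|}\le\beta^{-2n}.
$$

So the event $\mathcal A=\{T\|B\|_F\le1/2\}$ fails with probability at most $4x^2$.

Let $\psi'$ be an independent Haar vector. Then $d\operatorname{tr}(\rho_\psi\rho_{\psi'})=1+\zeta'^\dagger B\zeta'$. On $\mathcal A$, Jensen's inequality over the length of a Gaussian vector $z$ gives

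$$
\mathbb E_{\psi'}(1+\zeta'^\dagger B\zeta')^T\le\mathbb E_ze^{Tz^\dagger Bz}=\det(I-TB)^{-1}\le e^{T^2\|B\|_F^2}\le1+2T^2\|B\|_F^2 .
$$

Let $\omega'=\mathbb E[\mathbf 1_{\mathcal A}\rho_\psi^{\otimes T}]$. Then $d^T\operatorname{tr}\omega'^2\le d^T\operatorname{tr}(\omega'\omega_T)\le\Pr[\mathcal A]+2x^2$. By Cauchy–Schwarz,

$$
\|\omega'-I/d^T\|_1^2\le d^T\operatorname{tr}\omega'^2-2\Pr[\mathcal A]+1\le6x^2 .
$$

Thus $\|\omega_T-I/d^T\|_1\le\sqrt6\,x+4x^2\le5x$. ∎

*Proof of Corollary 3.* A constant number of $\mathsf{SWAP}$ tests solves the ideal problem. A noisy algorithm with $T$ queries is a measurement on $T$ noisy copies, so Theorem D.1 applies. Tightness is Theorem D.2 below.

For the last claim, the language of strings $1^n$ whose instance is pure lies in $\mathsf{BQP}^O$. Fix a polynomial-time noisy machine and a rational $\lambda$. Conditional on all other instances, its average success probability on $1^n$ is $1/2+o(1)$. By Markov's inequality, it reaches $2/3$ with probability at most $3/4+o(1)$ over the $n$th instance. Choose a sequence of lengths, each exceeding the running time at the previous one. Along this sequence the conditional probabilities multiply to zero. A countable union over machines and rates finishes the proof. ∎

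### D.2 Matching upper bounds

**Theorem D.2.** *For fixed $\lambda\in(0,1)$ and large $n$, we have $N_1=O(\alpha^n)$, $N_\infty=O(\beta^n)$, and $N_k=O(\beta^{2n}/k)$ for $2\le k\le\beta^n$.*

*Proof.* Let $\mathcal P$ be either $\{I,Z\}^{\otimes n}$ or the set of all Pauli strings, viewed as a group modulo phases. Put $f(P)=\eta^{2|P|}$ on $\mathcal P\setminus\{I\}$ and $f(I)=0$. Define

$$
H=\sum_{P\in\mathcal P}f(P)\,P\otimes P,\qquad Q=\sum_{P\in\mathcal P}f(P)^2 .
$$

In the two cases, $Q=(1+\eta^4)^n-1$ and $Q=(1+3\eta^4)^n-1$. In both, $Q\to\infty$.

Split the $T$ copies into blocks of size $j\ge2$. Measure the sum of $H$ over the $M=T(j-1)/2$ pairs that lie in a common block. In the mixed case the outcome has mean $0$ and variance $MQ$. In the pure case it has mean $M\bar H$, where $\bar H=Q/(d+1)$. We bound its variance using (2).

*Equal pairs.* Since $\omega_2\preceq2I/d^2$, we have $\operatorname{tr}(\omega_2H^2)\le2Q$.

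*Overlapping pairs.* For distinct nonidentity $P,P'$, we have $|\mathbb E\langle PP'\rangle\langle P\rangle\langle P'\rangle|\le2/d^2$ and $\eta^{|P|+|P'|+|PP'|}\le f(PP')$. Hence

$$
|\operatorname{tr}(\omega_3H_{12}H_{13})|\le\frac Qd+\frac2{d^2}\sum_{P,P'}f(P)f(P')f(PP')\le\frac{3Q^{3/2}}d .
$$

Here the sum over $P'$ is at most $Qf(P)$, and $\sum_Pf(P)\le d\sqrt Q$.

*Disjoint pairs.* The covariance is $\operatorname{Var}\sum_Pf(P)^2\langle P\rangle^2$. For distinct nonidentity $P,P'$,

$$
\mathbb E\langle P\rangle^4\le\frac3{(d+1)^2},\qquad \mathbb E\langle P\rangle^2\langle P'\rangle^2\le\frac{d+6}{(d+1)(d+2)(d+3)}\le\frac{1+2/d}{(d+1)^2}.
$$

So the covariance is at most $\bar H^2(2/Q+2/d)$.

Each pair overlaps at most $2j\le4\sqrt M$ others. Under either hypothesis, the variance divided by $(M\bar H)^2$ is therefore

$$
O\left(\frac{d^2}{MQ}+\frac d{\sqrt{MQ}}\right)+o(1).
$$

By Chebyshev's inequality, thresholding at $M\bar H/2$ succeeds once $M$ is a large constant times $d^2/Q$. Using all Pauli strings with $j=T$ or $j=k$ gives the bounds on $N_\infty$ and $N_k$. For $\{I,Z\}^{\otimes n}$ with $j=T$, the observable is diagonal, so computational-basis measurements suffice. This gives the bound on $N_1$. ∎

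A $k$-copy protocol can run the last test too, so Theorem D.2 gives all the upper bounds of Theorem 1.

## E Lower Bound for Adaptive k-Copy Protocols

**Theorem E.1.** *Fix $\lambda\in(0,1)$. There is $\gamma>0$ such that the following holds for large $n$, $1\le k\le e^{\gamma n}$ and $T\le\alpha^n$. The transcript distributions of any $k$-copy protocol using $T$ copies satisfy*

$$
\mathrm{KL}(\text{pure}\,\|\,\text{mixed})=O\big(T^2\alpha^{-2n}+(k-1)T\beta^{-2n}\big).
$$

By Pinsker's inequality, success requires divergence at least $2/9$. So Theorem E.1 gives the remaining lower bounds of Theorem 1.

### E.1 Likelihoods and posteriors

Set

$$
p=kn^2,\qquad \delta=10^4\,(\alpha^n/d+pkb).
$$

The notation $\tilde O$ hides a factor $(kn)^{O(1)}$ with an absolute exponent. We take $\gamma$ small enough that, for the finitely many such factors below,

$$
\tilde O(\delta)=o(1),\qquad \tilde O(\theta^n)=o(1),\qquad \tilde O(bc\delta)=o(v). \tag{3}
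$$

This is possible by Lemma C.3(4) and $\alpha<2$.

A quantity is *negligible* if it is at most $2^{-\Omega(p)}$. It remains negligible after multiplication by $d^{O_\lambda(k)}$.

For a state $\Phi$ on $k$ registers, put $\Sigma=\mathcal D^{\otimes k}(\Phi)$. Define a scalar $\ell_\Phi(z)$ and a matrix $A_\Phi(z)\succeq0$ by

$$
\ell_\Phi(z)=\operatorname{tr}[\Phi\,\mathcal D(zz^\dagger)^{\otimes k}]=|\Sigma^{1/2}z^{\otimes k}|^2,
$$

$$
u^\dagger A_\Phi(z)u=\sum_{i=1}^k\big|\Sigma^{1/2}(z^{\otimes(i-1)}\otimes u\otimes z^{\otimes(k-i)})\big|^2 .
$$

We define $\ell_\Phi$ in the same way for any number of registers. Equivalently,

$$
A_\Phi=\mathcal D\Big(\sum_iB_i\Big),\qquad B_i=\operatorname{tr}_{\ne i}\big[\Phi\,(I_i\otimes\mathcal D(zz^\dagger)^{\otimes(k-1)})\big]\succeq0 .
$$

In particular $\operatorname{tr}A_\Phi=\sum_i\ell_{\operatorname{tr}_i\Phi}$. Differentiation, Cauchy–Schwarz and Lemma C.3(1) give

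$$
\begin{gathered}
\bar\partial\ell=Az,\qquad z^\dagger Az=k\ell,\qquad 0\preceq(\bar\partial_i\partial_j\ell)\preceq kA,\\
\|A\|\le b\operatorname{tr}A,\qquad \|A\|_F^2\le c(\operatorname{tr}A)^2.
\end{gathered} \tag{4}
$$

Write the POVM of a round as $\{d^kw_a\Phi_a\}$, where the $\Phi_a$ are states. Outcome $a$ has probability $w_a$ in the mixed case, and probability $w_a\ell_a(\zeta)$ given $\psi$. Completeness gives

$$
\sum_aw_aA_a(z)=k|z|^{2k-2}I/d^k. \tag{5}
$$

From now on, probabilities refer to the pure case. Let $\mathcal F_t$ be the transcript of the first $t$ rounds, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Let $\ell_s,A_s$ be the functions attached to the outcome of round $s$, and put $Y_s=A_s/\ell_s$. Functions are evaluated at $\zeta$ unless another argument or measure is indicated. By (5),

$$
\mathbb E[Y_s\mid\psi,\mathcal F_{s-1}]=kI/d. \tag{6}
$$

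Call $\Phi$ *regular* at $\zeta$ if $1/4\le\ell_\Phi\le8$ and $\operatorname{tr}A_\Phi\le8k$. Let $Y_s'=Y_s$ if the outcome of round $s$ is regular, and $Y_s'=0$ otherwise. Then $0\preceq Y'_s\preceq RI$ with $R=32kb$. By (6), Fact C.2 applies with $\sigma^2=RT/d$. Except with negligible probability, for all $t$,

$$
\begin{gathered}
\Big\|\sum_{s\le t}\big(Y_s'-\mathbb E[Y_s'\mid\psi,\mathcal F_{s-1}]\big)\Big\|\le2\sqrt{pRT/d}+2pR=\tilde O(\sqrt{b\delta}),\\
\Big\|\sum_{s\le t}Y_s'\Big\|\le 2T/d+3pR\le\delta/100.
\end{gathered} \tag{7}
$$

**Proposition E.2 (Regularity of the posterior).** *Outside a set of transcripts of negligible probability, the following hold for all $t\le T/k$, all states $\Phi$ on $k$ registers, and all Hermitian $B$.*

- (a) *$\|\mathbb E_t[\zeta\zeta^\dagger\otimes\mathcal D(\zeta\zeta^\dagger)^{\otimes m}]-I\|=\tilde O(\delta)$ for $0\le m\le2k$.*
- (b) *$\Phi$ is regular at $\zeta$ except with negligible posterior probability.*
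- (c) *$\operatorname{Var}_t(\zeta^\dagger B\zeta)\le5\|B\|_F^2$ and $\mathbb E_t|A_\Phi\zeta|^2=\tilde O(c)$.*

We prove this in Section E.4. Part (a) remains true with $\mathcal D$ applied to the first register as well.

Since $\lambda^{nk}\le\ell_\Phi(\zeta)\le d^k$, part (b) implies that all rounds are regular except with negligible probability. The same bounds show that every random variable in Sections E.2 and E.3 has size $d^{O_\lambda(k)}$. Exceptional events therefore contribute negligibly to expectations, and we omit these contributions. For example, for nonnegative functions $g_a(\zeta)$ of this size, with $a_s$ the outcome of round $s$,

$$
\mathbb E\,\frac{g_{a_s}}{\ell_s^2}=\mathbb E\sum_aw_a\,\mathbb E_{s-1}\frac{g_a}{\ell_a}\le4\,\mathbb E\sum_aw_a\,\mathbb E_{s-1}g_a. \tag{8}
$$

### E.2 Bounding the posterior mean

For a matrix function $W$, define the vector $(\operatorname{div}W)_i=\sum_j\bar\partial_jW_{ij}$.

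**Lemma E.3.** *On the transcripts of Proposition E.2, every POVM and every state $\Phi$ satisfy*

$$
\sum_aw_a\mathbb E_t\|\mathcal DA_a\|_F^2\le2kv,\qquad \mathbb E_t|\operatorname{div}A_\Phi|^2=\tilde O(bc\delta).
$$

*Proof.* Let $\Pi_\pm$ be the symmetric and antisymmetric projectors on two qubits. The swap trick gives

$$
\operatorname{tr}[\mathcal D^2(B)\mathcal D^2(B')]=v\operatorname{tr}[(B\otimes B')K],\qquad K=\Big(\Pi_++\frac{1-3\eta^4}{1+\eta^4}\Pi_-\Big)^{\otimes n}. \tag{9}
$$

So $\|\mathcal DA_a\|_F^2=\|\mathcal D^2\sum_iB_i\|_F^2$ is a sum of $k^2$ terms of the form

$$
v\operatorname{tr}\big[(\Phi_a\otimes\Phi_a)\,(K\otimes\mathcal D(\zeta\zeta^\dagger)^{\otimes(2k-2)})\big].
$$

Since $\|K\|=1$, part (a) gives $\mathbb E_t\|\mathcal DA_a\|_F^2\le\|\mathcal D^2\Gamma_a\|_F^2+\tilde O(v\delta)$. Lemma C.4 and (3) give the first bound.

For $i\ne j$, let $C_{ij}$ be the image of $\Sigma$ under the linear map

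$$
\sigma_1\otimes\cdots\otimes\sigma_k\longmapsto\sigma_i\sigma_j\prod_{l\ne i,j}\zeta^\dagger\sigma_l\zeta .
$$

Checking on product operators shows that $\operatorname{div}A_\Phi=\sum_{i\ne j}C_{ij}\zeta$.

Expand $\Sigma$ in products of Hermitian operators. The terms of $|C_{ij}\zeta|^2$ contain the factors $\operatorname{tr}(\sigma_j\sigma_i\sigma_i'\sigma_j'\zeta\zeta^\dagger)$. Writing this trace with a cyclic permutation gives

$$
\mathbb E_t|C_{ij}\zeta|^2=\operatorname{tr}\big[(\Phi\otimes\Phi)\,\mathcal D^{\otimes4}(G\pi)\big],\qquad G=\mathbb E_t[\zeta\zeta^\dagger\otimes\mathcal D(\zeta\zeta^\dagger)^{\otimes(2k-4)}].
$$

Here $\pi$ is a 4-cycle, and $\mathcal D^{\otimes4}$ acts on its four registers. The first factor of $G$ acts on one of these four. Its other factors act on the remaining $2k-4$ registers.

Write $G=I+(G-I)$. By Lemma C.3(2), the first term contributes at most $b^2c$. The second acts trivially on three registers of the cycle, so it contributes at most $b^3\|G-I\|=\tilde O(b^3\delta)$. Both are $\tilde O(bc\delta)$. ∎

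**Lemma E.4.** *For every $t\le T/k$, $\ \mathbb E\|\mathcal D(\mathbb E_t\zeta\zeta^\dagger-I)\|_F^2=O(Tv)$.*

*Proof.* Put $W_s(z)=Y_s(z)-kI/|z|^2$ and $W=\sum_{s\le t}W_s$.

*An identity for the mean.* Let $\mathbb E'$ denote expectation under the density proportional to

$$
e^{-|z|^2}\prod_{s\le t}\frac{\ell_s(z)}{|z|^{2k}}.
$$

Under this law, the direction of $z$ follows the posterior, and $|z|^2$ is an independent $\mathrm{Gamma}(d)$ variable. By (4), integration by parts reads

$$
\mathbb E'[z_jg]=\mathbb E'[\bar\partial_jg+(Wz)_j\,g].
$$

Apply this with $g=\bar z_l$. Then apply it with $g=W_{ij}\bar z_l$ and sum over $j$. The singularities at the origin are $O(|z|^{-2})$ and produce no boundary term. We obtain

$$
\mathbb E'zz^\dagger=I+\mathbb E'[Wzz^\dagger]=I+\mathbb E'[W+Vz^\dagger],\qquad V=W^2z+\operatorname{div}W .
$$

Both $W$ and $Vz^\dagger$ are homogeneous of degree $-2$. Integrating out the length gives

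$$
\mathbb E_t\zeta\zeta^\dagger-I=\frac d{d-1}\,\mathbb E_t[W+V\zeta^\dagger]. \tag{10}
$$

*The main term.* By (6), the $W_s(\zeta)$ are martingale differences given $\psi$. Jensen's inequality, (8) and Lemma E.3 give

$$
\mathbb E\|\mathcal D\,\mathbb E_tW\|_F^2\le\sum_s\mathbb E\|\mathcal DW_s\|_F^2\le\sum_s\mathbb E\|\mathcal DY_s\|_F^2=O(Tv).
$$

*The remainder.* Cauchy–Schwarz in each row, together with (a), gives

$$
\|\mathbb E_t[V\zeta^\dagger]\|_F^2\le\|\mathbb E_t\zeta\zeta^\dagger\|\,\mathbb E_t|V|^2\le2\,\mathbb E_t|V|^2 .
$$

As $\mathcal D$ contracts the Frobenius norm, by (3) it suffices to show that $\mathbb E|V|^2=\tilde O(Tbc\delta)$. Write $V=W^2\zeta-\sum_sW_s^2\zeta+\sum_sU_s$, where

$$
U_s=\operatorname{div}W_s+W_s^2\zeta=\frac{\operatorname{div}A_s}{\ell_s}-\frac{2k}dY_s\zeta+\frac{k(k+1)}{d^2}\zeta .
$$

By (8) and (c), $\mathbb E|W_s\zeta|^2\le\mathbb E|Y_s\zeta|^2=\tilde O(c)$. We treat the three terms of $V$ in turn.

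First, the positive matrix $\sum_s\mathbb E[Y_s-Y_s'\mid\psi,\mathcal F_{s-1}]$ has negligible expected trace. So (7) and Markov's inequality give $\|W\|^2=\tilde O(b\delta)$ except with negligible probability. Also $\mathbb E|W\zeta|^2=\sum_s\mathbb E|W_s\zeta|^2=\tilde O(Tc)$. Hence $\mathbb E|W^2\zeta|^2=\tilde O(Tbc\delta)$.

Second,

$$
\Big|\sum_sW_s^2\zeta\Big|^2\le\Big\|\sum_sW_s^2\Big\|\sum_s|W_s\zeta|^2 .
$$

When all rounds are regular and (7) holds, $\|\sum_sW_s^2\|\le2R\delta+2kT/d^2=\tilde O(b\delta)$. This gives the same bound.

Third, the divergence of (5) at $\zeta$ is $k(k-1)\zeta/d^2$. With (6), this shows that $\mathbb E[U_s\mid\psi,\mathcal F_{s-1}]=0$. By (8) and Lemma E.3,

$$
\mathbb E\Big|\sum_sU_s\Big|^2=\sum_s\mathbb E|U_s|^2=T\cdot\tilde O(bc\delta+cd^{-2}+d^{-3})=\tilde O(Tbc\delta).\qquad∎
$$

### E.3 Proof of Theorem E.1

Fix a transcript $\mathcal F_t$ satisfying Proposition E.2. Put $\Delta=\mathbb E_t\mathcal D(\zeta\zeta^\dagger)^{\otimes k}-I$. The KL divergence of the next outcome is at most its $\chi^2$-divergence, which is

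$$
\sum_aw_a(\operatorname{tr}\Phi_a\Delta)^2\le\sum_aw_a\operatorname{tr}(\Phi_a\Delta^2)=d^{-k}\operatorname{tr}\Delta^2=\mathbb E_t(1+X)^k-1 .
$$

Here $X=\xi\cdot\xi'$, where $\xi=(\eta^{|P|}\langle P\rangle)_{P\ne I}$ and $\xi'$ comes from an independent posterior sample $\psi'$.

We have $X\ge-1$ and $(1+X)^k=\ell_\Phi(\zeta)$ for $\Phi=\rho_{\psi'}^{\otimes k}$. By (b), this is at most $8$ except with negligible probability. Taylor's theorem then bounds the divergence by

$$
k\,\mathbb E_tX+4k(k-1)\,\mathbb E_tX^2 .
$$

Let $\bar\xi$ and $C$ be the posterior mean and covariance of $\xi$. Then

$$
\mathbb E_tX=|\bar\xi|^2=d^{-1}\|\mathcal D(\mathbb E_t\zeta\zeta^\dagger-I)\|_F^2,
$$

$$
\mathbb E_tX^2=\|\bar\xi\bar\xi^{\mathsf T}+C\|_F^2\le2|\bar\xi|^4+2\|C\|_F^2 .
$$

By (a), $|\bar\xi|=\tilde O(\delta)$. By (c), $C\preceq(5/d)\operatorname{diag}(\eta^{2|P|})$, so $\|C\|_F^2\le25\beta^{-2n}$. The round therefore contributes at most

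$$
2k|\bar\xi|^2+200\,k(k-1)\beta^{-2n}.
$$

Lemma E.4 gives $\mathbb E|\bar\xi|^2=O(Tv/d)=O(T\alpha^{-2n})$. Summing over the $T/k$ rounds by the chain rule proves the theorem. ∎

### E.4 Proof of Proposition E.2

**Lifting the posterior.** Put $L_t=\prod_{s\le t}\ell_s$, and let $\mu_t$ have density $Z_t^{-1}e^{-|z|^2}L_t(z)$. Let $\varrho_t$ be independent $\mathrm{Gamma}(d+kt)$ variables. By homogeneity, $z_t=\sqrt{\varrho_t}\,\psi$ has law $\mu_t$ given $\mathcal F_t$. Fact C.1 and Lemma C.3(3) give

$$
\mathbb E_{\mu_t}(zz^\dagger)^{\otimes m}\succeq\mathsf S_m,\qquad \mathbb E_{\mu_t}\ell_\Phi\ge1-o(1),\qquad Z_{t+1}\ge Z_t/2. \tag{11}
$$

**A comparison measure.** Let $\varphi=\log$ on $[1/2,\infty)$. On $[0,1/2]$, let $\varphi$ be the second-order Taylor polynomial of $\log$ at $1/2$. Then $\varphi$ is $C^2$ and concave, $\varphi\ge\log$, and $0\le\varphi'\le4$. Define

$$
h_t(z)=\max\Big\{\frac{|z|^2}{2d},\ \frac1\delta\Big\|\sum_{s\le t}A_s(z)\Big\|\Big\},\qquad \Omega_t=\{h_t<1\},
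$$

$$
\tilde L_t=\prod_{s\le t}e^{\varphi(\ell_s)},\qquad \nu_t\propto\mathbf 1_{\Omega_t}e^{-|z|^2}\tilde L_t\,dz .
$$

The sets $\Omega_t$ decrease. Put $\varepsilon=2^{-p/2}$, and let $\mathcal G_t$ be the event that $\mu_s(\Omega_s^c)\le\varepsilon$ for all $s\le t$. We use $\nu_t$ only on $\mathcal G_t$, where $\Omega_t$ is nonempty.

Each $u^\dagger A_s(z)u$ is a sum of squared moduli of holomorphic polynomials, so $h_t$ is psh. By (4) and concavity, the complex Hessian of $\varphi(\ell_s)$ is at most $4kA_s$. Hence $4k\delta|z|^2-\log\tilde L_t$ is psh on $\Omega_t$. So Lemma C.5 applies to $\nu_t$ with $\kappa=1-4k\delta\ge1/2$.

For $m\le kp$, that lemma and Lemma C.3(3) give

$$
\mathbb E_{\nu_t}\mathcal D(zz^\dagger)^{\otimes m}\preceq\kappa^{-m}e^{m^2b}I=(1+o(1))I .
$$

Since $\ell_\Phi^j=\ell_{\Phi^{\otimes j}}$, it follows that

$$
\mathbb E_{\nu_t}\ell_\Phi^j\le1+o(1)\quad(j\le p),\qquad \|\operatorname{tr}A_\Phi\|_{L^p(\nu_t)}\le2k. \tag{12}
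$$

**The two measures are close.** We show by induction that, on $\mathcal G_t$,

$$
\int_{\Omega_t}(\tilde L_t-L_t)e^{-|z|^2}dz\le\varepsilon Z_t, \tag{13}
$$

$$
\nu_t(\ell_\Phi<1/2)\le2^{-p}\quad\text{for every state }\Phi\text{ on }k\text{ registers}. \tag{14}
$$

Inequality (13) is trivial at $t=0$. Assume it at time $t$. Then $\mu_t\le(1+\varepsilon)\nu_t$ on $\Omega_t$, and the two measures are within $2\varepsilon$ in total variation. By Cauchy–Schwarz, their expectations of any function bounded by $(d+|z|)^{O(k)}$ differ negligibly.

By (11) and (12), $\ell=\ell_\Phi$ therefore has mean $1+o(1)$ and variance $o(1)$ under $\nu_t$. So $g=(0.9-\sqrt\ell)_+$ vanishes with probability at least $1/2$, which implies $\mathbb E_{\nu_t}g^{2p}\le2\operatorname{Var}_{\nu_t}(g^p)$. By (4),

$$
|\bar\partial\sqrt\ell|^2=\frac{|Az|^2}{4\ell}\le\frac{kb}4\operatorname{tr}A .
$$

Lemma C.5, Hölder's inequality and (12) now give

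$$
\mathbb E_{\nu_t}g^{2p}\le p^2kb\,\mathbb E_{\nu_t}[g^{2p-2}\operatorname{tr}A]\le2p^2k^2b\,(\mathbb E_{\nu_t}g^{2p})^{1-1/p}.
$$

Thus $\mathbb E_{\nu_t}g^{2p}\le(2p^2k^2b)^p$, where $p^2k^2b=o(1)$. Since $\ell<1/2$ forces $g>0.19$, Markov's inequality proves (14) at time $t$.

Now suppose that $\mathcal G_{t+1}$ holds. The functions $\tilde L_{t+1}$ and $L_{t+1}$ agree unless $\ell_s<1/2$ for some $s\le t+1$. On $\Omega_{t+1}$ we have $\tilde L_{t+1}\le(2d)^k\tilde L_t$. By (13) and (14) at time $t$, the left side of (13) at time $t+1$ is at most

$$
(2d)^k\cdot2Z_t\cdot(t+1)2^{-p}\le\varepsilon Z_{t+1},
$$

where the last step uses (11). This closes the induction.

**The events $\mathcal G_t$ are likely.** Let $\mathcal C$ be the event that, for all $t$, both (7) and $|\varrho_t/d-1|\le1/(2k)$ hold. Since $kT/d=o(1)$, each Gamma condition fails with probability $e^{-\Omega(d/k^2)}$. So $\Pr[\mathcal C^c]\le d^{O(1)}2^{-p}$. On $\mathcal C$ we have $1/2\le(\varrho_t/d)^k<2$.

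Let $\mathcal R_t$ be the event that the first $t$ rounds are regular. On $\mathcal C\cap\mathcal R_t$,

$$
\sum_{s\le t}A_s(z_t)=(\varrho_t/d)^{k-1}\sum_{s\le t}\ell_s(\zeta)Y'_s\preceq\frac{16\,\delta}{100}\,I,
$$

so $z_t\in\Omega_t$.

On $\mathcal C$, a state $\Phi$ is regular at $\zeta$ whenever $1/2\le\ell_\Phi(z_t)\le4$ and $\operatorname{tr}A_\Phi(z_t)\le4k$. On $\mathcal G_t$, (12) and (14) show that these conditions fail with $\nu_t$-probability at most $3\cdot2^{-p}$. Moreover, $\mu_t\le2\nu_t$ on $\Omega_t$, and outcome $a$ has probability at most $d^kw_a$ given $\psi$. Hence

$$
\Pr[(\mathcal G_t\cap\mathcal C\cap\mathcal R_t)\setminus\mathcal R_{t+1}]\le6d^k2^{-p}.
$$

Summing over the first irregular round gives

$$
\mathbb E[\mathbf 1_{\mathcal G_{t-1}}\mu_t(\Omega_t^c)]=\Pr[\mathcal G_{t-1},\ z_t\notin\Omega_t]\le d^{O(k)}2^{-p}.
$$

By Markov's inequality, $\Pr[\mathcal G_{t-1}\setminus\mathcal G_t]\le d^{O(k)}2^{-p/2}$. The event $\mathcal G_0$ holds by the Gamma tail bound. So $\mathcal G_{T/k}$ fails with negligible probability.

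**Conclusion.** Work on $\mathcal G_{T/k}$. Part (b) follows from the regularity criterion above, the closeness of $\mu_t$ to $\nu_t$, and the concentration of $\varrho_t$.

For a function homogeneous of degree $2m=O(k)$, the $\mu_t$-expectation equals the posterior expectation at $\zeta$ times $\mathbb E(\varrho_t/d)^m=1+\tilde O(\delta)$. By (11) and Lemma C.5, up to a negligible error,

$$
\mathsf S_m\preceq\mathbb E_{\mu_t}(zz^\dagger)^{\otimes m}\preceq\kappa^{-m}\mathsf S_m .
$$

Applying $\mathrm{id}\otimes\mathcal D^{\otimes(m-1)}$ and Lemma C.3(3) proves (a).

For (c), Lemma C.5 gives

$$
\operatorname{Var}_{\nu_t}(z^\dagger Bz)\le2\,\mathbb E_{\nu_t}|Bz|^2\le4\|B\|_F^2 .
$$

Transfer this to $\mu_t$. Conditioning on the direction shows that $\operatorname{Var}_t(\zeta^\dagger B\zeta)\le\operatorname{Var}_{\mu_t}(z^\dagger Bz)$, which proves the first claim. Each $\partial_j\ell$ has charge $1$. So Lemma C.5, (4) and (12) give

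$$
\mathbb E_{\nu_t}|Az|^2=\sum_j\mathbb E_{\nu_t}|\partial_j\ell|^2\le2\,\mathbb E_{\nu_t}\|(\bar\partial_i\partial_j\ell)\|_F^2\le2k^2c\,\mathbb E_{\nu_t}(\operatorname{tr}A)^2\le8k^4c .
$$

Transferring to $\mu_t$ and then to the posterior proves the second claim. ∎

## F Deferred Proofs

### F.1 Proof of Lemma C.3

We begin with part 2. A permutation of registers is a tensor product of $n$ permutations of qubits. Applying $\mathcal D_\lambda$ at a site that a qubit permutation $\pi$ moves gives $\eta\pi+(\lambda/2)\pi'$, where $\pi'$ has that site cut out of its cycle.

After $j-1$ sites of a $j$-cycle, we have a nonnegative combination of permutations with total coefficient $(\eta+\lambda/2)^{j-1}$. The last site is fixed only if all the others were cut. So after $j$ sites the total coefficient is

$$
\Big(\frac{1+\eta}2\Big)^j+\Big(\frac{1-\eta}2\Big)^j\le\Big(\frac{1+\eta}2\Big)^{j-2}\,\frac{1+\eta^2}2 .
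$$

Taking $n$th powers proves part 2.

The case $j=2$ and the swap trick give the Frobenius bound in part 1. The operator bound follows from

$$
\mathcal DA=\sum_{J\subseteq[n]}\eta^{n-|J|}(\lambda/2)^{|J|}\operatorname{tr}_J(A)\otimes I_J .
$$

For part 3, a permutation with $r$ cycles contributes norm at most $b^{m-r}$. These bounds sum to $\prod_{i<m}(1+ib)\le e^{m^2b}$, of which the identity contributes $1$. Applying $\mathcal D$ to the first register cannot increase the error.

For part 4, we have

$$
\frac{b^2c}v\le\frac{c^2}v=\Big(\frac{(1+\eta^2)^2}{2(1+\eta^4)}\Big)^n,\qquad \frac{bc\,\alpha^n}{dv}=\Big(\frac{1+\eta+\eta^2+\eta^3}{2(1+\eta^4)^{3/2}}\Big)^n .
$$

The first base is below $1$ because $\eta\ne1$. For the second, use $\eta\le\frac13+\frac34\eta^2$, $\eta^3\le\frac14\eta^2+\eta^4$ and $2\eta^2\le\frac12+2\eta^4$. The numerator is then at most $\frac{11}6+3\eta^4$, while the denominator is at least $2+3\eta^4$. ∎

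### F.2 Proof of Lemma C.4

With $K$ as in (9), put $J=|K|=E^{\otimes n}$. Here $E=\Pi_++x\Pi_-$ with $x=|1-3\eta^4|/(1+\eta^4)<1$.

On three qubits $0,i,j$, let $\Pi$ project onto the fully symmetric subspace. The operator $E_{0i}E_{0j}$ is the identity on this subspace and preserves its orthogonal complement. Its norm on the complement is at most some $\theta_0\in(0,1)$, because a vector whose norm is preserved must be fixed by both swaps. Hence $E_{0i}E_{0j}=G^{1/2}UG^{1/2}$ with $\|U\|\le1$ and

$$
G=\theta_0I+(1-\theta_0)\Pi\ \preceq\ G'_{ij}:=\theta_0I+(1-\theta_0)(\Pi_+)_{ij}.
$$

Adjoin a register $0$ in the state $\Gamma_a/k$, and let $\tau=(\Gamma_a/k)\otimes\Phi_a$. Taking tensor powers gives

$$
|\operatorname{tr}(\tau J_{0i}J_{0j})|\le\operatorname{tr}[\Phi_a(G'_{ij})^{\otimes n}].
$$

Put $y=\operatorname{tr}(\tau\sum_iJ_{0i})$ and $r_a=\sum_{i\ne j}\operatorname{tr}[\Phi_a(G'_{ij})^{\otimes n}]$. Since $J^2\preceq J$,

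$$
y^2\le\operatorname{tr}\Big[\tau\Big(\sum_iJ_{0i}\Big)^2\Big]\le y+r_a,
$$

so $y\le1+r_a$. By (9), $\|\mathcal D^2\Gamma_a\|_F^2\le kvy$. Finally, the $\Phi_a$ average to the maximally mixed state. So $\sum_aw_ar_a=k(k-1)\theta^n$ with $\theta=(3+\theta_0)/4$. ∎

### F.3 Proof of Lemma C.5

Multiplying by a radial cutoff equal to $1$ on $\Omega$, we may assume that $f$ has compact support.

We first reduce to a smooth potential on all of $\mathbb C^d$. Let

$$
\phi_j=\max\{\phi,\ j(h-1)+\sqrt j\}\ \text{ on }\Omega,\qquad \phi_j=j(h-1)+\sqrt j\ \text{ elsewhere}.
$$

For large $j$ the second expression is the larger one near $\partial\Omega$, so $\phi_j$ is continuous and psh. These functions have charge $0$ and are uniformly bounded below. They tend to $\phi$ on $\Omega$ and to $+\infty$ outside it. Radial mollification preserves plurisubharmonicity, charge and the lower bound. By dominated convergence, it suffices to treat $\nu\propto e^{-\Psi}dz$, where $\Psi$ is smooth, has charge $0$, and has complex Hessian at least $\kappa I$.

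Norms and inner products below are in $L^2(\nu)$. The adjoint of $\bar\partial_j$ is $\bar\partial_j^*=-\partial_j+\partial_j\Psi$, and $[\bar\partial_i,\bar\partial_j^*]=\bar\partial_i\partial_j\Psi$. Put $\Box=\sum_j\bar\partial_j^*\bar\partial_j$. For $u\in C_c^\infty$ and $u_j=\bar\partial_ju$, the commutator identity gives

$$
\|\Box u\|^2=\sum_{i,j}\langle(\bar\partial_i\partial_j\Psi)u_j,u_i\rangle+\sum_j\|\bar\partial u_j\|^2\ge\kappa\|\bar\partial u\|^2+\sum_j\|\bar\partial u_j\|^2 .
$$

We induct on $m$. If $u$ has charge $m\ge2$, each $u_j$ has charge $m-1$, so the last sum is at least $(m-1)\kappa\|\bar\partial u\|^2$. Thus, for every $m\ge0$, we have $\|\Box u\|^2\ge m'\kappa\|\bar\partial u\|^2$ with $m'=\max\{m,1\}$. Consequently

$$
|\langle f,\Box u\rangle|=|\langle\bar\partial f,\bar\partial u\rangle|\le(m'\kappa)^{-1/2}\|\bar\partial f\|\,\|\Box u\|. \tag{15}
$$

Suppose that $g\in L^2(\nu)$ has charge $m$ and is orthogonal to all these $\Box u$. Since $\Box$ preserves charge, $\Box g=0$ as a distribution. By ellipticity, $g$ is smooth. For a real cutoff $\chi$, the identity $\langle\Box g,\chi^2g\rangle=0$ gives $\|\chi\bar\partial g\|\le2\|g\bar\partial\chi\|$. Letting $\chi\to1$ with $\sup|\bar\partial\chi|\to0$ shows that $g$ is entire.

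An entire function of charge $m$ is zero if $m\ge1$ and constant if $m=0$. So the functions $\Box u$ are dense among functions of charge $m\ge1$, and among mean-zero functions of charge $0$. Inequality (15) now gives both stated inequalities.

Finally, let $u$ be a symmetric $m$-tensor and take $f(z)=(z^{\otimes m})^\dagger u$, which has charge $m$. Applying the inequality successively to $f$ and its derivatives gives

$$
\mathbb E_\nu|f|^2\le\frac{(m!)^2|u|^2}{m!\,\kappa^m}=\kappa^{-m}\,u^\dagger\mathsf S_mu .
$$

Both sides of the claimed operator inequality vanish on the complement of the symmetric subspace, so it follows. ∎

## References

- [AB26] O. Akresh, J. Beckey. Tight bounds for purity and product testing from partial transposition. arXiv:2608.27217.
- [ACQ22] D. Aharonov, J. Cotler, X.-L. Qi. Quantum algorithmic measurement. *Nat. Commun.* 13, 887 (2022).
- [BBEM90] B. Beauzamy, E. Bombieri, P. Enflo, H. Montgomery. Products of polynomials in many variables. *J. Number Theory* 36 (1990).
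- [Ber98] B. Berndtsson. Prekopa's theorem and Kiselman's minimum principle for plurisubharmonic functions. *Math. Ann.* 312 (1998).
- [BNL26] S. Bhalerao, T. Nuradha, F. Leditzky. High quantum local differential privacy breaks entanglement. arXiv:2609.13418.
- [BOW19] C. Bădescu, R. O'Donnell, J. Wright. Quantum state certification. STOC 2019.
- [CCHL21] S. Chen, J. Cotler, H.-Y. Huang, J. Li. Exponential separations between learning with and without quantum memory. FOCS 2021.
- [CE05] D. Cordero-Erausquin. On Berndtsson's generalization of Prékopa's theorem. *Math. Z.* 249 (2005).
- [CFM04] D. Cordero-Erausquin, M. Fradelizi, B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214 (2004).
- [CGK26] J. Cotler, W. Gong, I. Kannan. Noisy quantum learning theory. *Nat. Commun.* 17, 6979 (2026). arXiv:2512.10929.
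- [CGY24] S. Chen, W. Gong, Q. Ye. Optimal tradeoffs for estimating Pauli observables. FOCS 2024. arXiv:2404.19105.
- [CHLL22] S. Chen, B. Huang, J. Li, A. Liu. Tight bounds for quantum state certification with incoherent measurements. FOCS 2022.
- [GL95] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1 (1995).
- [Hör65] L. Hörmander. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Math.* 113 (1965).
- [IS03] Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.
- [KPC26] I. Kannan, H. Putterman, J. Cotler. Fault-tolerant quantum processing of physical experiments. arXiv:2605.02057.
- [LW26] J. Lee, C. Wadhwa. Optimal purity estimation with incoherent measurements. arXiv:2609.40248.
- [LYD26] W. Li, Q. Ye, D.-L. Deng. Absence and presence of noise-robust quantum learning advantage. arXiv:2612.11662.
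- [Tro11] J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16 (2011).
- [WC26] C. Wadhwa, S. Chen. Optimal quantum state testing even with limited entanglement. arXiv:2604.07460.
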